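# The Stake Required for Robust Restaking

Claude

*Autonomous unpublished manuscript*

*Equilibrium, slashing rules, and the value of elasticity*

## Abstract

Restaking lets validators back several services with one deposit. Bar-Zur and Eyal introduced *elastic* restaking networks and required them to withstand both Byzantine services and an adversary with a budget $\beta$. They proved that a reward scheme has a Nash equilibrium at a prescribed restaking degree, provided no reward pool is too large. They found good degrees numerically and left the optimal slashing rule open.

We give explicit rewards under which two or more validators with arbitrary stakes have a unique equilibrium, and we determine how robust it is. Suppose the services share an attack threshold $\theta$, their prizes total $\Pi$, and the largest admissible Byzantine set that leaves some service running has size $k$. The equilibrium is then robust whenever the total stake exceeds $(\Pi+(k+1)\beta)/\theta$. If validators can split their stake, this is optimal among all allocations and all rules that penalize a validator according to the set of services accusing it. For unequal thresholds, the equilibrium is optimal up to a factor of $e/(e-1)$.

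In the same model, the largest saving of elastic over atomic restaking is $(1+1/k)^k$ for identical services, and is unbounded when thresholds are unrestricted.

## 1 Introduction

A decentralized service deters its validators from misbehaving by threatening to slash their stake. In a restaking network one deposit serves several services, which creates two risks. Validators may attack many services and pay only once. A Byzantine service may also destroy stake on which other services depend.

Bar-Zur and Eyal [1] capture both risks in their notion of $(f,\beta)$-robustness. Their design has three steps: allow partial, overlapping allocations, search for a restaking degree that makes the network robust, and reward validators for keeping to that degree. Their Theorem 2 supplies the last step. It shows that, if no reward pool is too large, some Nash equilibrium has the target degree.

That theorem does not say whether the equilibrium is robust, whether other equilibria exist, or whether another design would need less stake. We answer all three questions.

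We first extend the model to general slashing rules and to validators that split their stake, and we state the main theorem (§3). Robustness against splitting implies the robustness of [1]. The converse holds approximately when individual stakes are small relative to prizes.

We then characterize the optimal slashing function in this model, addressing a question from [1, §9], and derive an explicit lower bound on total stake (§4). Checking robustness in a general elastic network is hard even approximately, but we obtain an exact criterion for allocations proportional to stake (§5). One such allocation meets the lower bound when thresholds are equal and is always within a factor of $e/(e-1)$ of it. We compare it with atomic restaking (§6) and make it the unique equilibrium (§7).

Our contributions are:

1. a unique equilibrium for all positive reward pools and at least two validators;
2. rewards that make this equilibrium robust with minimum stake for a common threshold, and with at most $e/(e-1)$ times the minimum otherwise;
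3. a recursion for the optimal slashing function, and an example with unequal thresholds in which elastic slashing loses a factor of at least $4/3$;
4. bounds on the saving over atomic networks, sharp for identical services; and
5. hardness of approximating Byzantine tolerance for every degree bound above one.

Items 2–4 measure stake against validators that can split.

## 2 Related Work

**Restaking Networks.** The closest work is [1], whose model and reward scheme we use. It proves that elastic networks are more expressive than atomic ones. Its comparisons of required stake are computations on sample networks, and our formula recovers the values reported in its base-service example (§5.3).

EigenLayer [2] gives a sufficient condition for security, which we adapt in Appendix D. Durvasula and Roughgarden [3] bound cascading losses in a given network. Mamageishvili and Sudakov [4] compare the stake needed by restaking and by separate protocols, without Byzantine services or an adversary budget. Chitra, Penna and Schneider [5] study how identity splitting interacts with partial slashing. We minimize stake over both allocations and slashing rules, with both threats present.

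**Incentives.** Chitra and Pai [6] study rewards that lead operators to rebalance after losses. Zhang, Cho and Marmolejo-Cossío [7] prove equilibrium uniqueness in a related proportional-reward game. They assume positive background stake and study stochastic slashing risk rather than attacks. Allocating in proportion to rewards is a classical solution of two-player contests [8], and our uniqueness proof follows the usual constant-sum reasoning.

**Techniques.** The nested attack in §5 is the distribution behind the Lovász extension [9], and a continuous version of the consolidated attacks of [1]. Our random atomic networks, and the constant $k^k/(k+1)^{k+1}$, come from the standard random construction of cover-free families; see [10] for these families.

## 3 Restaking Networks and Slashing Rules

We recall elastic networks (§3.1), generalize their slashing rule (§3.2), and state the main theorem (§3.3). For numbers indexed by services or validators, a set argument denotes a sum, as in $\pi(A)=\sum_{s\in A}\pi(s)$. We write $x^+=\max(x,0)$.

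### 3.1 Elastic Networks

There is a set $S$ of $n$ services, with prizes $\pi(s)>0$ and thresholds $\theta(s)\in(0,1]$. Each validator $v\in V$ has stake $\sigma(v)>0$, and the total stake is $T=\sigma(V)$. Validator $v$ allocates $w(v,s)\in[0,\sigma(v)]$ to service $s$. Its *restaking degree* is $w(v,S)/\sigma(v)$. The network is *atomic* if every $w(v,s)$ is $0$ or $\sigma(v)$.

A set $Z$ of services may be Byzantine if it contains no designated base service and $\sum_{s\in Z}\pi(s)/\theta(s)\le f$. Let $\mathbb B$ be the family of these sets, excluding $Z=S$, which leaves nothing to attack. The family $\mathbb B$ is closed under taking subsets.

After $Z$ slashes, stakes and allocations become
$$\sigma_Z(v)=(\sigma(v)-w(v,Z))^+,\qquad w_Z(v,s)=\min(w(v,s),\sigma_Z(v)).$$
An attack chooses amounts $\alpha(v,s)\in[0,w_Z(v,s)]$. It captures the set $A$ of services $s\notin Z$ with $\alpha(V,s)\ge\theta(s)w_Z(V,s)$, and it costs $\sum_v\min(\sigma_Z(v),\alpha(v,A))$.

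Fix $\beta\ge0$. By [1, §6], the network is *$(f,\beta)$-robust* exactly when, for every $Z\in\mathbb B$, every attack with $A\ne\emptyset$ costs more than $\pi(A)+\beta$.

### 3.2 General Slashing Rules

**Definition 1 (Scheme).** A scheme gives each validator a nondecreasing slashing function $\ell_v:2^S\to[0,\sigma(v)]$ with $\ell_v(\emptyset)=0$. It also specifies voting weights $w_Z(v,s)\ge0$ for all $Z\in\mathbb B$ and $s\notin Z$.

Here $\ell_v(X)$ is the loss of $v$ when the services in $X$ accuse it, truthfully or not. Byzantine services accuse everyone. The definition excludes penalties that depend on accusations against other validators.

An elastic network is the scheme with $\ell_v(X)=\min(\sigma(v),w(v,X))$ and the weights of §3.1. For $X$ disjoint from $Z$, it satisfies
$$\ell_v(Z\cup X)-\ell_v(Z)=\min(\sigma_Z(v),w(v,X))=\min(\sigma_Z(v),w_Z(v,X)).\tag{1}$$

A validator may operate as several identities, each carrying a proportional share of its weights and penalties. We represent these shares as probabilities.

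**Definition 2 (Split Robustness).** A *split attack* after $Z$ assigns each validator a random set $X_v\subseteq S\setminus Z$. It captures $s\notin Z$ if
$$\sum_v w_Z(v,s)\Pr[s\in X_v]\ge\theta(s)\,w_Z(V,s),$$
and it costs $\sum_v\mathbb E[\ell_v(Z\cup X_v)-\ell_v(Z)]$. A scheme is *split-robust* if, for every $Z\in\mathbb B$ and nonempty $A\subseteq S\setminus Z$, every split attack capturing all of $A$ costs more than $\pi(A)+\beta$.

**Proposition 1.**

1. A split-robust elastic network is $(f,\beta)$-robust.
2. Suppose a scheme satisfies Definition 2 for deterministic sets $X_v$, as every $(f,\beta)$-robust elastic network does. If $\max_v\sigma(v)\le\eta\min_s\pi(s)$ with $\eta<1$, then it is split-robust for the prizes $(1-\eta)\pi$ and the same family $\mathbb B$.

Proofs are deferred to the appendices.

### 3.3 The Main Theorem

In the *network formation game* of [1], the designer fixes reward pools $R(s)>0$ and a target degree $d^*>0$. Each validator chooses its allocations and receives
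$$\sum_s R(s)\,\frac{w(v,s)}{w(V,s)}$$
if its degree is at most $d^*$, and nothing otherwise. A service with no allocations pays nothing.

For nonempty $A$, let $\theta_A=\max_{s\in A}\theta(s)$. Define
$$c(s)=\frac{\pi(s)+\beta}{\theta(s)},\qquad T^*=\max_{\substack{Z\in\mathbb B\\ \emptyset\ne A\subseteq S\setminus Z}}\left(c(Z)+\frac{\pi(A)+\beta}{\theta_A}\right).\tag{2}$$
Let $\Lambda=\theta_{\max}/\theta_{\min}$ be the ratio of the extreme thresholds, and put
$$\lambda=\min(\Lambda,e),\qquad \rho=\frac{\lambda}{\lambda-\ln\lambda}\in\Big[1,\frac e{e-1}\Big].$$

**Theorem 1.** Consider arbitrary services and at least two validators with arbitrary stakes. Choose $R$ proportional to $c$, and $d^*=c(S)/T^*$.

1. The network formation game has exactly one Nash equilibrium, namely
$$w^*(v,s)=\sigma(v)\,c(s)/T^*.$$
2. If $T>\rho T^*$, this equilibrium is split-robust, and hence $(f,\beta)$-robust.
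3. If $T\le T^*$, no scheme is split-robust.

When all thresholds equal $\theta$, we have $\rho=1$, so the bounds match. With $k=\max_{Z\in\mathbb B}|Z|$, the parameters are then
$$T^*=\frac{\pi(S)+(k+1)\beta}{\theta},\qquad d^*=\frac{\pi(S)+n\beta}{\pi(S)+(k+1)\beta}.\tag{3}$$

Parts 1 and 2 apply directly in the model of [1]. Part 3 uses only that $\mathbb B$ is closed under subsets. Proposition 1 therefore gives a lower bound in that model too: every $(f,\beta)$-robust network whose individual stakes are at most $\eta\min_s\pi(s)$ has $T>(1-\eta)T^*$.

## 4 The Optimal Slashing Function

A harsh penalty deters attacks, but a Byzantine service can trigger the same penalty. The best rule turns out to slash everything except the reserve that the remaining services still need.

Set $M(X)=0$ for $X\notin\mathbb B$. For $Z\in\mathbb B$, working from larger sets to smaller ones, define
$$M(Z)=\max_{A,X}\ \frac{\pi(A)+\beta+\mathbb E\big[M(Z\cup X)\,\mathbf 1_{X\ne\emptyset}\big]}{\Pr[X\ne\emptyset]}.\tag{4}$$
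The maximum ranges over nonempty $A\subseteq S\setminus Z$ and random sets $X\subseteq S\setminus Z$ with $\Pr[s\in X]\ge\theta(s)$ for every $s\in A$. It exists by compactness, since the denominator is at least $\theta_{\min}$.

**Theorem 2.** Validators with total stake $T$ admit a split-robust scheme if and only if $T>M(\emptyset)$. In that case one such scheme is
$$\ell_v(X)=\sigma(v)\Big(1-\frac{M(X)}{M(\emptyset)}\Big),\qquad w_Z(v,s)=\sigma(v).$$
Moreover, $M(\emptyset)\ge T^*$.

The recursion may have exponentially many states. We next show how closely the simple elastic rule approaches its value.

## 5 Robustness Analysis

We first consider general elastic networks (§5.1), then solve the proportional case (§5.2) and examine examples (§5.3).

### 5.1 Approximating Robustness Is NP-Hard

If every degree is at most one, services do not interact. The network is then robust exactly when $w(V,s)>c(s)$ for every $s$. For general networks, [1] proves that finding a profitable attack is NP-complete. With Byzantine services, even a small amount of reuse rules out constant-factor approximation.

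**Proposition 2.** Fix rationals $C\ge1$, $\varepsilon>0$, $\beta\ge0$ and $\theta\in(0,1]$. Given $f$ and an elastic network with common threshold $\theta$ and degrees at most $1+\varepsilon$, it is NP-hard to distinguish a network that is not $(f,0)$-robust from one that is $(Cf,\beta)$-robust.

### 5.2 The Proportional Case

A network is *proportional* if $w(v,s)=W(s)\sigma(v)/T$ for some $W(s)\in(0,T]$. Unlike the symmetric networks of [1], it may have unequal stakes and unequal thresholds.

**Proposition 3.** A proportional network is split-robust if and only if
$$t\,(T-W(Z))^++\sum_{s\in A}(\theta(s)-t)^+\,W(s)>\pi(A)+\beta\tag{5}$$
for all $Z\in\mathbb B$, all nonempty $A\subseteq S\setminus Z$, and all $t\in\{0\}\cup\{\theta(s):s\in A\}$.

The parameter $t$ is the fraction of the remaining stake that is forfeited entirely. The other attackers pay separately for each service.

**Proposition 4.** If $T>\rho T^*$, the proportional network with $W(s)=c(s)T/T^*$ is split-robust.

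Thus $T^*\le M(\emptyset)\le\rho T^*$, and elastic slashing is optimal for a common threshold.

### 5.3 Sample Networks

**Robustness tradeoff.** With a common threshold, split robustness is attainable exactly when
$$(k+1)\beta<\theta T-\pi(S).$$
Consider the example of [1, §6.2]: 15 validators, 15 unit-prize services, $\theta=1/3$, $\beta=2$ and five Byzantine services. Equation (3) gives $d^*=5/3$ and $T^*=81$, or $5.4$ per validator. Adding a base service with prize 10 gives $T^*=111$, or $7.4$ per validator. Both stake values agree with the computations in [1]. Theorem 1 shows that, against split attacks, no other allocation or scheme improves them.

**Unequal thresholds.** Some loss is unavoidable when thresholds differ.

**Proposition 5.** Take three unit-prize services with thresholds $1/2,1,1$, no base service, $f=1$ and $\beta=0$. Then $M(\emptyset)=3$, but every split-robust elastic network has $T>4$.

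## 6 How Much Stake Elasticity Saves

Let $T_{\rm el}$ and $T_{\rm at}$ be the infima of total stake over split-robust elastic and atomic networks, respectively. The designer may choose the validators, so an atomic network can partition its stake in any way. We know that $T^*\le T_{\rm el}\le\rho T^*$.

**Theorem 3.**

1. For identical services, no base service and $k=\max_{Z\in\mathbb B}|Z|\ge1$, we have $T_{\rm at}\le(1+1/k)^k\,T_{\rm el}$. The factor is best possible for every $k$ and every common threshold.
2. For arbitrary services, $T_{\rm at}\le12(1+\ln\Lambda)\,T_{\rm el}$.
3. For every integer $m\ge4$, there is an instance with $\Lambda=2^{m-1}$ and $\beta=0$ such that
$$T_{\rm el}<7,\qquad T_{\rm at}\ge\frac{m-3}{2\ln m}.$$

The largest saving therefore lies between $\Omega(\log\Lambda/\log\log\Lambda)$ and $O(\log\Lambda)$. The instances in part 3 use very small thresholds, whereas part 1 applies at ordinary values such as $1/3$.

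## 7 Incentives for a Robust Allocation

Theorem 2 of [1] exhibits an equilibrium under the assumption that $d^*R(s)\le R(S)$ for every $s$. We remove that assumption and prove uniqueness.

Define $a(s)=\min(1,R(s)/\mu)$, where $\mu>0$ is chosen so that $a(S)=\min(d^*,n)$. This determines $a$ uniquely.

**Theorem 4.** With at least two validators, any positive reward pools and any $d^*>0$, the profile $w(v,s)=a(s)\sigma(v)$ is the unique Nash equilibrium, even among mixed strategies. No coalition can increase its total reward by deviating.

The equilibrium is always proportional. Proposition 3 therefore characterizes its split robustness even when the designer cannot choose the reward pools.

*Proof of Theorem 1.* Taking $Z=\emptyset$ and $A=\{s\}$ in (2) gives $c(s)\le T^*$. The stated rewards and degree therefore yield $a(s)=c(s)/T^*$, and Theorem 4 gives part 1. Part 2 follows from Propositions 4 and 1, and part 3 from Theorem 2. For a common threshold, the best choice in (2) is $A=S\setminus Z$, with value $(\pi(S)+(|Z|+1)\beta)/\theta$. This gives (3). ∎

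## 8 Conclusion

For a common threshold and validators that can split, suitable rewards lead to a unique equilibrium that is robust with the least stake any scheme allows. For unequal thresholds, the same design loses at most a factor of $e/(e-1)$.

The exact worst-case loss of elastic slashing, which lies between $4/3$ and $e/(e-1)$, remains open. So does the power of rules in which one validator's penalty depends on accusations against others.

## A Proofs Deferred from Section 3

*Proof of Proposition 1.*

**Part 1.** Let $\alpha$ capture $A\ne\emptyset$ after $Z$. Put each $s\in A$ in $X_v$ independently with probability $\alpha(v,s)/w_Z(v,s)$, reading $0/0$ as $0$. This split attack captures $A$. By (1) and Jensen's inequality, its cost to $v$ is
$$\mathbb E\min(\sigma_Z(v),w_Z(v,X_v))\le\min(\sigma_Z(v),\alpha(v,A)).$$
Hence $\alpha$ also costs more than $\pi(A)+\beta$.

**Part 2.** Fix $Z$ and $A$. Finding the cheapest split attack that captures $A$ is a linear program in the nonnegative variables $\Pr[X_v=X]$. It has $|V|$ normalization equations and $|A|$ threshold inequalities. A basic optimal solution has at most $|V|+|A|$ positive variables, so at most $|A|$ validators randomize.

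Set $X_v=A$ for those validators. The resulting deterministic attack still captures $A$, so it costs more than $\pi(A)+\beta$. The change adds at most $|A|\max_v\sigma(v)\le\eta\pi(A)$ to the cost. The split attack therefore costs more than $(1-\eta)\pi(A)+\beta$. ∎

## B Proofs Deferred from Section 4

*Proof of Theorem 2.*

**The explicit bound.** In (4), let $X=A$ with probability $\theta_A$, and $X=\emptyset$ otherwise. This gives
$$M(Z)\ge M(Z\cup A)+\frac{\pi(A)+\beta}{\theta_A}.\tag{6}$$
Since $M$ is nonnegative and vanishes outside $\mathbb B$, it is nonincreasing under inclusion.

Take $Z$ and $A$ attaining (2). Starting from $\emptyset$, apply (6) to the elements of $Z$ one at a time, and then to $A$. Every subset of $Z$ lies in $\mathbb B$, so each step is valid. Summing yields $M(\emptyset)\ge T^*$.

**Necessity.** Given a split-robust scheme, let $r(X)=T-\sum_v\ell_v(X)$. For $X\notin\mathbb B$ we have $r(X)\ge0=M(X)$. We prove $r(Z)>M(Z)$ on $\mathbb B$ by downward induction.

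Take $A$ and $X$ attaining (4), and let every validator use the distribution of $X$. This captures $A$ whatever the voting weights are. Therefore
$$\Pr[X\ne\emptyset]\,r(Z)-\mathbb E\big[r(Z\cup X)\mathbf 1_{X\ne\emptyset}\big]>\pi(A)+\beta.$$
For nonempty $X$ we already know that $r(Z\cup X)\ge M(Z\cup X)$, so $r(Z)>M(Z)$. In particular, $T=r(\emptyset)>M(\emptyset)$.

**Sufficiency.** Monotonicity of $M$ shows that the stated functions form a scheme. Given a split attack capturing $A$ after $Z$, draw $v$ with probability $\sigma(v)/T$ and put $X=X_v$. Then $\Pr[s\in X]\ge\theta(s)$ for all $s\in A$. By (4), the attack costs
$$\frac{T}{M(\emptyset)}\,\mathbb E[M(Z)-M(Z\cup X)]\ge\frac{T}{M(\emptyset)}(\pi(A)+\beta)>\pi(A)+\beta.\qquad∎$$

## C Proofs Deferred from Section 5

*Proof of Proposition 2.* For every constant $C'$, it is NP-hard to distinguish Set Cover instances with a cover of size at most a given $j\ge1$ from those with no cover of size at most $C'j$ [11]. Take $C'=2C$.

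Create one service per set, a *primer* service and a *target* service. All $n$ services have prize $\theta$ and threshold $\theta$, so each has Byzantine weight one. Put
$$f=j+1,\qquad K=n+(\beta+1)/\theta,\qquad N=\lceil n/\varepsilon\rceil.$$
Each element is a validator with stake $NK$. It allocates $(N-1)K$ to the primer, $K$ to the target, and $K$ to every set containing it. Each service other than the target also has a private validator that allocates its whole stake $K$ to it. All degrees are at most $1+n/N\le1+\varepsilon$.

Suppose a cover of size at most $j$ exists. Making it and the primer Byzantine removes all stake from the element validators. The target is then captured for free, so the network is not $(f,0)$-robust.

Suppose instead that no cover has size at most $2Cj$. A Byzantine set of size at most $Cf\le2Cj$ leaves some element uncovered. If the target is not Byzantine, that element retains its allocation $K$ to the target. Every other remaining service retains its private validator. Capturing any service thus costs at least $\theta K>\pi(S)+\beta$, so the network is $(Cf,\beta)$-robust. ∎

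*Proof of Proposition 3.* Fix $Z$ and $A$. Put $T_Z=(T-W(Z))^+$, and let $F(t)$ be the left side of (5). We claim that the cheapest split attack capturing $A$ costs $\min_{t\in[0,1]}F(t)$. This suffices because $F$ is piecewise linear, has breakpoints only at the thresholds of $A$, and is nondecreasing beyond $\theta_A$.

If $T_Z=0$, both quantities are zero. Otherwise the remaining weights in each service are positive and proportional to stake. Given a split attack, draw $v$ proportionally to stake and put $X=X_v$. The attack captures $s$ exactly when $\Pr[s\in X]\ge\theta(s)$, and by (1) it costs $\mathbb E\min(T_Z,W(X))$.

For the lower bound, let $E$ be the event $W(X)\ge T_Z$, and let $t=\Pr[E]$. An attack capturing $A$ costs at least
$$tT_Z+\sum_{s\in A}W(s)\Pr[s\in X\text{ and not }E]\ge F(t).$$

For the upper bound, let $U$ be uniform on $[0,1]$, and let every validator use $X=\{s\in A:\theta(s)>U\}$. This captures $A$. For any $t$, bound the cost by $T_Z$ when $U\le t$ and by $W(X)$ when $U>t$. The expectation of this bound is $F(t)$. ∎

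*Proof of Proposition 4.* The allocation is feasible because $c(s)\le T^*$. Fix $Z$ and $A$, and put $L=T^*-c(Z)$, which is positive by (2). The left side of (5) equals
$$\frac T{T^*}\Big(tL+\sum_{s\in A}\big(1-t/\theta(s)\big)^+(\pi(s)+\beta)\Big).$$
For $t=0$, this exceeds $\pi(A)+\beta$ because $T>T^*$. We may therefore assume $t\ge\theta_{\min}$.

Choose $s_0\in A$ and let $p(s)=\pi(s)+\beta\mathbf 1_{s=s_0}$, so that $p(A)=\pi(A)+\beta$. Since $T/T^*>\rho$ and $tL>0$, it suffices to prove
$$\sum_{s\in A}p(s)\Big(1-\rho\big(1-t/\theta(s)\big)^+\Big)\le\rho tL.\tag{7}$$

Applying (2) to subsets of $A$ gives, for every $\tau>0$,
$$\sum_{s\in A:\ \theta(s)\le\tau}p(s)\le L\tau.\tag{8}$$
Let $b=1-\rho(1-1/\lambda)=\rho(1-\ln\lambda)/\lambda\ge0$. Every service threshold $\theta$ satisfies
$$1-\rho(1-t/\theta)^+\le b\,\mathbf 1_{\theta\le\lambda t}+\int_t^{\lambda t}\mathbf 1_{\theta\le\tau}\,\frac{\rho t}{\tau^2}\,d\tau.\tag{9}$$
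For $\theta\le\lambda t$, evaluating the integral gives equality. If $\theta>\lambda t$, then $\Lambda>\lambda$, so $\lambda=e$ and $b=0$. In that case the left side is at most $b=0$.

Multiply (9) by $p(s)$, sum over $A$, and apply (8). The left side of (7) is at most
$$bL\lambda t+\int_t^{\lambda t}\frac{\rho tL}{\tau}\,d\tau=tL(b\lambda+\rho\ln\lambda)=\rho tL.\qquad∎$$

*Proof of Proposition 5.* Call the services $s_0,s_1,s_2$, with $\theta(s_0)=1/2$. Then $\mathbb B=\{\emptyset,\{s_1\},\{s_2\}\}$. Equation (4) gives $M(\{s_1\})=M(\{s_2\})=2$, and (6) gives $M(\emptyset)\ge3$.

For the reverse inequality, let $g(\emptyset)=0$, $g(\{s_1\})=g(\{s_2\})=1$, and $g(X)=3$ for every other $X$. We need $\mathbb E g(X)\ge|A|$ for every pair $A,X$ allowed in (4) at $Z=\emptyset$. If $A$ contains both $s_1$ and $s_2$, then $g(X)=3$ almost surely. Otherwise $A\subseteq\{s_0,s_i\}$ for some $i\in\{1,2\}$, and the claim follows from
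$$g(X)\ge2\cdot\mathbf 1_{s_0\in X}+\mathbf 1_{s_i\in X}.$$

Now take a split-robust elastic network and write $W_i=w(V,s_i)$. After $s_1$ slashes, let half of every validator attack $\{s_0,s_2\}$ and the other half attack $\{s_2\}$. This captures both services. By (1), robustness requires
$$\tfrac12(T-W_1)+\tfrac12W_2>2.$$
Adding the same inequality with $s_1$ and $s_2$ exchanged gives $T>4$. ∎

## D Proofs Deferred from Section 6

In an atomic network, let $Q_v$ be the set of services of validator $v$. It *survives* $Z$ if $Q_v\cap Z=\emptyset$. Let $W_Z(s)$ be the surviving stake on $s\notin Z$, and put $h_Z(s)=\theta(s)W_Z(s)$.

If each validator attacks only $s$, with probability $\theta(s)$, the cost is $h_Z(s)$. Split robustness therefore requires
$$h_Z(s)>\pi(s)+\beta.\tag{10}$$
For a sufficient condition, we add the budget to EigenLayer's charging argument [2].

**Lemma 1.** An atomic network is split-robust if, for every $Z\in\mathbb B$, all $h_Z(s)$ are positive and every survivor $v$ with $Q_v\neq\emptyset$ satisfies
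$$\sum_{s\in Q_v}\frac{\pi(s)}{h_Z(s)}+\max_{s\in Q_v}\frac{\beta}{h_Z(s)}<1.$$

*Proof.* Consider a split attack capturing $A$ after $Z$. Choose $s_0\in A$ and put $q(s)=(\pi(s)+\beta\mathbf 1_{s=s_0})/h_Z(s)$. There is $\kappa\in(0,1)$ with $q(Q_v)\le\kappa$ for every survivor. A survivor pays $\sigma(v)\Pr[X_v\cap Q_v\ne\emptyset]$, so $\kappa$ times the total cost is at least
$$\sum_{v\text{ survives}}\sigma(v)\sum_{s\in A\cap Q_v}q(s)\Pr[s\in X_v]\ge\sum_{s\in A}q(s)h_Z(s)=\pi(A)+\beta.\qquad∎$$

*Proof of Theorem 3.*

**Part 1.** Write $\pi$ and $\theta$ for the common values, so $T_{\rm el}=(n\pi+(k+1)\beta)/\theta$. Let $g(d)$ be the probability that a uniform $d$-subset of $S$ contains a given service and avoids $k$ other given services.

Divide stake $T$ equally among validators corresponding to all $d$-subsets. Then $W_Z(s)\ge Tg(d)$, so by Lemma 1 the network is split-robust whenever $\theta Tg(d)>d\pi+\beta$.

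To choose $d$, draw it from the binomial distribution with parameters $n$ and $x=1/(k+1)$. Then $\mathbb E g(d)=x(1-x)^k$. Hence some $d$ with $g(d)>0$ satisfies
$$\frac{d\pi+\beta}{g(d)}\le\frac{nx\pi+\beta}{x(1-x)^k}=(1+1/k)^k\big(n\pi+(k+1)\beta\big).$$
This proves the upper bound.

For sharpness, take any split-robust atomic network. Choose a uniform $k$-set $Z$ and a uniform $s\notin Z$. By (10),
$$\frac\beta\theta<\mathbb E W_Z(s)=\sum_v\sigma(v)g(|Q_v|)\le T\max_d g(d).$$
The function $g$ vanishes unless $1\le d\le n-k$. In that range,
$$g(d)=\frac dn\prod_{i=0}^{k-1}\frac{n-d-i}{n-1-i}\le\frac dn\Big(\frac{n-d}{n-1}\Big)^k\le\Big(\frac n{n-1}\Big)^k\frac{k^k}{(k+1)^{k+1}}.$$
Thus $T_{\rm at}\ge(1-1/n)^k(1+1/k)^k(k+1)\beta/\theta$. With $\beta=1$, $\pi=n^{-2}$ and $f=k\pi/\theta$, the ratio $T_{\rm at}/T_{\rm el}$ tends to $(1+1/k)^k$ as $n\to\infty$.

**Part 2.** Let $\omega(s)=\pi(s)/\theta(s)$ and $K=(1+\ln\Lambda)T^*$. For $Z\in\mathbb B$, put $L=T^*-c(Z)$. By (2), the services outside $Z$ with thresholds at most $\tau$ have total prize at most $L\tau$. The identity
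$$\frac1{\theta(s)}=\frac1{\theta_{\max}}+\int_{\theta_{\min}}^{\theta_{\max}}\mathbf 1_{\theta(s)\le\tau}\,\frac{d\tau}{\tau^2}$$
then gives $\omega(S\setminus Z)\le L(1+\ln\Lambda)$. Consequently $c(Z)+\omega(S\setminus Z)\le K$.

Draw a set $Q$ by including each $s$ independently with probability $c(s)/(2K)$. Put $u(s)=\omega(s)/c(s)\le1$, and fix $T>12K$. For each outcome with $u(Q)\le2$, create a validator serving $Q$ whose stake is $T$ times the probability of that outcome. The total stake is at most $T$.

Fix $Z\in\mathbb B$ and $s\notin Z$. A union bound and Markov's inequality give
$$\Pr\big[Q\cap Z\ne\emptyset\ \text{ or }\ u(Q\setminus(Z\cup\{s\}))>1\big]\le\frac{c(Z)+\omega(S\setminus Z)}{2K}\le\frac12.$$
This event is independent of whether $s\in Q$. When it fails and $s\in Q$, the outcome corresponds to a survivor serving $s$. Hence $W_Z(s)\ge Tc(s)/(4K)>3c(s)$. The expression in Lemma 1 is then less than $(u(Q_v)+1)/3\le1$. It follows that $T_{\rm at}\le12K\le12(1+\ln\Lambda)T_{\rm el}$.

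**Part 3.** For $j=1,\dots,m$, create $2^j$ services with prize $\varepsilon$ and threshold $2^j\varepsilon$. Here $n=2^{m+1}-2$ and $\varepsilon=1/(nm2^{n+m})$. Set $\beta=0$ and $f=2$, with no base service. Each group has Byzantine weight one, so the total weight is $m$.

Every $Z\in\mathbb B$ has $c(Z)\le2$. A set $A$ with $\theta_A=2^j\varepsilon$ has fewer than $2^{j+1}$ services, so $\pi(A)/\theta_A<2$. Thus $T^*\le4$ and $T_{\rm el}\le4e/(e-1)<7$.

Take a split-robust atomic network. We may assume $T\le m$, since otherwise the claimed bound holds. Merge validators with the same service set. This preserves split robustness, because the original validators can copy any distribution used by the merged one. At most $2^n$ validators remain. Call $v$ *large* if $\sigma(v)\ge m2^m\varepsilon$, a quantity that bounds every $h_Z(s)$ from above.

Fix $Z\in\mathbb B$, and define the load of a survivor by $y(v)=\sum_{s\in Q_v}\varepsilon/h_Z(s)$. Exchanging the order of summation gives
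$$\sum_{v\text{ survives}}\sigma(v)y(v)=\sum_{s\notin Z}\frac{\varepsilon}{\theta(s)}\ge m-2.$$
By (10), every load is at most $n$. Validators that are not large therefore contribute at most $2^n\cdot m2^m\varepsilon\cdot n=1$.

For a large survivor, order its services $s_1,\dots,s_r$ by nondecreasing $h_Z$. By splitting off stake $h_Z(s_i)$, it can capture $s_1,\dots,s_i$ on its own, at cost $h_Z(s_i)$. Hence $h_Z(s_i)>i\varepsilon$, and $y(v)\le H_r=\sum_{i=1}^r1/i$. We conclude that every $Z\in\mathbb B$ satisfies
$$\sum_{v:\ Q_v\cap Z=\emptyset}\sigma(v)H_{|Q_v|}\ge m-3.\tag{11}$$

Now include each service in $Z$ independently with probability $1/m$. Its expected Byzantine weight is one, so $Z\in\mathbb B$ with probability at least $1/2$. The left side of (11) is nonnegative for every $Z$. Taking its expectation gives
$$\frac{m-3}2\le\sum_v\sigma(v)(1-1/m)^{|Q_v|}H_{|Q_v|}\le T\sum_{i\ge1}\frac{(1-1/m)^i}{i}=T\ln m.\qquad∎$$

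## E Proofs Deferred from Section 7

Write $x_v(s)=w(v,s)/\sigma(v)$. A validator is eligible for rewards exactly when $x_v$ lies in the convex set $P=\{x\in[0,1]^S:x(S)\le d^*\}$.

**Lemma 2.** For every $\phi\in(0,1)$ and $y\in P$,
$$\sum_sR(s)\frac{\phi a(s)}{\phi a(s)+(1-\phi)y(s)}\ge\phi R(S),$$
with equality only when $y=a$.

*Proof.* Every $a(s)$ is positive, so the left side is strictly convex in $y$. Its tangent plane at $a$ is
$$\phi R(S)-\phi(1-\phi)\sum_s\frac{R(s)}{a(s)}\big(y(s)-a(s)\big).$$
We have $R(s)/a(s)\ge\mu$. Strict inequality requires $a(s)=1$, in which case $y(s)-a(s)\le0$. The last sum is therefore at most $\mu(y(S)-a(S))\le0$. ∎

*Proof of Theorem 4.*

**Stability.** When everyone plays $a$, rewards are proportional to stake and total $R(S)$. The grand coalition cannot receive more.

Consider a deviation by a proper coalition, and let $\phi$ be the stake fraction outside it. Setting the allocations of ineligible members to zero cannot reduce the coalition's total reward. After this change, its stake-weighted average strategy lies in $P$. By Lemma 2, the other validators receive at least $\phi R(S)$. The coalition receives at most $(1-\phi)R(S)$, its original reward. In particular, the profile is a Nash equilibrium.

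**Uniqueness.** Consider any Nash equilibrium, possibly mixed. Playing $a$ always earns a positive reward, so ineligible strategies have probability zero. Let $\phi_v=\sigma(v)/T$, and let $y_v\in P$ be the stake-weighted average strategy of the validators other than $v$.

By Lemma 2, switching to $a$ gives $v$ an expected reward of at least $\phi_vR(S)$. The inequality is strict unless $y_v=a$ almost surely. Equilibrium rewards are at least these deviation rewards, and they sum to at most $R(S)$. Hence, almost surely,
$$\sum_{u\ne v}\phi_u(x_u-a)=0\qquad\text{for every }v.$$
Summing over $v$ and using $|V|\ge2$ gives $\sum_u\phi_u(x_u-a)=0$. Subtracting the equation for $v$ yields $x_v=a$. ∎
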